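# THE PRICE OF CONNECTIVITY: CONNECTED VERSION SPACES CAN REQUIRE CAPACITY LINEAR IN THE SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network whose width is proportional to the sample size has connected sets of solutions, but it is also large enough to memorize the sample. We ask whether some other over-parameterization could give connectivity at lower capacity. In general none can. We construct one concept class of Vapnik–Chervonenkis (VC) dimension at most three with the following property: every larger class whose version spaces are connected on all samples of size $t$ has VC dimension at least $\lfloor t/8\rfloor$. The larger class is arbitrary, and a move may change any fixed number of predictions. If paths may misclassify $b$ examples, the lower bound is of order $t/(b+1)$, and a construction that works for every class of bounded VC dimension matches it. The lower bound extends to Lipschitz models with real parameters. It also implies that completions to partial cubes, extremal classes or maximum classes cannot keep the VC dimension bounded. In contrast, on a known domain of $n$ points, every class of VC dimension $d$ has an extension of VC dimension $\widetilde O(d^{1/3}n^{2/3})$ in which all version spaces are connected.

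## 1 INTRODUCTION

Two models that fit the same data can often be joined by a path of models that also fit it (Garipov et al., 2018; Draxler et al., 2018). Anonymous (2027) studies this phenomenon as a reconfiguration problem on the *version space*, the set of hypotheses consistent with a sample. That work shows that version spaces can be disconnected and hard to navigate. It also shows that two-layer networks become connected, up to a discretization error, once their width is twice the sample size.

This remedy has a statistical cost. A network of that width can fit arbitrary labels, so its capacity no longer reflects the simplicity of the target. One might hope that the cost is an accident of the architecture. Halfspaces, for example, have connected version spaces on samples of every size.

We therefore optimize over all architectures at once. Given a concept class, we may add any hypotheses we like, in order to connect the version spaces of all samples of size $t$. How much must the VC dimension grow? We determine the worst-case answer up to a constant factor, for every fixed VC dimension $d\ge3$.

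### 1.1 Our Results

To compare architectures, we measure a move by its effect on predictions. A class $\mathcal H$ *connects* a sample $S$ with *budget* $b$ and *step* $r$ if the following holds on every finite set of test points. Any two hypotheses of $\mathcal H$ consistent with $S$ are joined by a sequence in $\mathcal H$ that changes at most $r$ predictions at a time and never makes more than $b$ errors on $S$ (Definition 2.1).

**The lower bound.** Our main result is that the capacity may have to be linear in the sample size.

**Theorem 1.1.** *There is an intersection-closed class $\mathcal C_\star$ of VC dimension at most $3$, on a countable domain $X_\star$, such that the following holds for all integers $t,r\ge1$ and $b\ge0$. If $\mathcal H\supseteq\mathcal C_\star$ connects, with budget $b$ and step $r$, every sample of size at most $t$ labeled by a concept of $\mathcal C_\star$, then*
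$$\operatorname{VC}(\mathcal H)\ \ge\ \left\lfloor \frac{t}{8(b+1)}\right\rfloor .$$

**A matching construction.** The dependence on both $t$ and $b$ is optimal.

**Theorem 1.2.** *Let $\mathcal C$ have VC dimension $d$, and let $t\ge1$ and $b\ge0$. There is a class $\mathcal H\supseteq\mathcal C$ that connects every sample of size at most $t$ with budget $b$ and step $1$, and satisfies*
$$\operatorname{VC}(\mathcal H)\ <\ 3(d+1)\left(\frac{2t}{b+1}+1\right).$$

Thus, for fixed $d\ge3$, exact connectivity costs capacity $\Theta(t)$ in the worst case. Allowing an empirical loss of $\epsilon\ge1/t$ along the path lowers the cost to $\Theta(1/\epsilon)$.

**Real parameters.** The lower bound also applies to continuous paths in a parameter space.

**Corollary 1.3.** *Let $F\colon\mathbb R^p\times X_\star\to\mathbb R$ be locally Lipschitz in its first argument. Suppose that for each $c\in\mathcal C_\star$ some $F(\theta,\cdot)$ is positive on $c$ and negative off $c$. Suppose also that every nonempty set of the form*
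$$\{\theta : y_i\,(F(\theta,x_i)-\xi_i)>0\ \text{ for } i=1,\dots,t\},\qquad x_i\in X_\star,\ y_i=\pm1,\ \xi_i\in\mathbb R,$$
*is connected. Then $F$ has pseudo-dimension at least $\lfloor t/8\rfloor$.*

**Completions.** A class on a finite domain is a *partial cube* if any two of its members are joined, within the class, by a shortest path of the hypercube. Extremal (or ample) classes and maximum classes are partial cubes. Letting $t$ grow gives a qualitative consequence.

**Corollary 1.4.** *For every $K$ there is a finite intersection-closed class of VC dimension at most $3$ such that every partial cube containing it has VC dimension at least $K$.*

**Known domains.** In Theorem 1.1 one class must serve samples from a very large domain. If all training and test points are known in advance, capacity sublinear in their number suffices.

**Theorem 1.5.** *Every class $\mathcal C$ with $|\mathcal C|\ge2$ on $n\ge2$ points is contained in a partial cube of VC dimension $O\big((n^2\log n\,\log|\mathcal C|)^{1/3}\big)$.*

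By the Sauer–Shelah lemma, this is $O(d^{1/3}(n\log n)^{2/3})$ when $\operatorname{VC}(\mathcal C)=d$.

### 1.2 Our Techniques

**A sparse class with a Ramsey property.** The instances are leaves of ordered trees, and the basic concepts are unions of subtrees rooted on one level. Once two leaves have branched apart, at most one such concept contains both. This keeps the VC dimension at most three.

The concepts are nevertheless plentiful enough for a Ramsey argument. A class of VC dimension less than $K$ misses a labeling of every $K$-tuple. We find a copy of a fixed tree, together with its concepts, on which the missing labeling depends only on the shape of the tuple.

**Forcing a split.** We move from the constant hypothesis $1$ toward a concept, and label a few points that must stay positive. Eventually the path creates a zero between two positive subtrees. We stop there and aim at a new concept one level deeper. After $2K-1$ splits, a single hypothesis contradicts the Ramsey property.

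**Using few examples.** A small sample cannot force whole subtrees to stay positive, since the path may keep just the labeled points as exceptions. However, $K$ simultaneous exceptions already contradict the Ramsey property. Whenever the path may have made an exception, we keep that point in the sample and continue. At most $K$ points are kept in this way before a true split appears. This is why $O(K)$ examples suffice.

### 1.3 Other Related Work

**Loss landscapes.** For suitable deep networks, Nguyen (2019; 2021) proves that sublevel sets are connected once the first layer is wider than the sample size, and shows that this width can be needed. Kuditipudi et al. (2019) construct, for every width, data from a two-neuron teacher on which the minimizers of a two-layer student are disconnected. Venturi et al. (2019) relate spurious valleys of two-layer networks to an intrinsic dimension. These lower bounds concern particular architectures, while Theorem 1.1 covers every class containing the targets.

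**Embedding VC classes.** Floyd & Warmuth (1995) proposed embedding arbitrary classes into maximum classes of comparable dimension. Rubinstein et al. (2015) showed that a constant-factor increase can be necessary. Chepoi et al. (2020; 2022) completed two-dimensional partial cubes and oriented matroids to extremal classes without any increase.

The closest earlier result is due to Chase et al. (2024). They prove an exponential lower bound for extremal completions, using the contractibility of their version spaces. Their Open Question 1 asks whether any finite bound exists, and Corollary 1.4 gives a negative answer. Theorem 1.1 assumes only connectivity, assumes it only for small samples, and is sharp in the sample size.

For embeddings into halfspaces, Alon et al. (2017) prove lower bounds polynomial in the domain size, with an exponent tending to $1$ as $d$ grows. Theorem 1.5 shows that partial cubes need exponent at most $2/3$.

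**A conflicting claim.** Rubinstein & Rubinstein (2022, Section 4) state that every intersection-closed class of VC dimension $d$ lies in an extremal class of VC dimension at most $11d$. Corollary 1.4 contradicts this statement.

Their construction joins each nested pair of concepts by deleting elements in a fixed order, and their proof asserts that the result is intersection-closed. That assertion fails for $\{\emptyset,\{1,2,4\},\{1,2,3,4,5\}\}$ with the natural order. The construction adds $\{1,2,4,5\}$ and $\{2,3,4,5\}$, but not $\{2,4,5\}$.

**Tools.** Lemma A.2 is a variant of a special case of the Ramsey theorem for partial Steiner systems of Nešetřil & Rödl (1987). We prove it directly with sparse random hypergraphs, in the manner of Erdős & Hajnal (1966). Lemma B.2 adapts the standard link between VC dimension and alternation on indiscernible sequences (Simon, 2015). Ramsey arguments also underlie the lower bound for private learning of Alon et al. (2019).

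Theorem 1.2 uses the cycle lemma (Dvoretzky & Motzkin, 1947). Theorem 1.5 combines the orthant construction of Lawrence (1983) with Maurey's sampling argument (Pisier, 1981).

### 1.4 Discussion

Some limit on the step is needed for the question to have content. A model that stores two hypotheses and a selector bit can rewrite the unused hypothesis and then switch to it. This connects every version space without adding any function, but the switch changes arbitrarily many predictions at once. Theorem 1.1 applies to every fixed limit on the step.

The lower bound is a worst-case statement. The class $\mathcal C_\star$ is combinatorial, and the trees in the proof are of tower size. The theorem rules out a general method for obtaining connectivity at sublinear capacity. It does not rule out such methods for particular geometric classes or data distributions.

### 1.5 Open Problems

**Networks as targets.** Does a linear lower bound hold for intersections of two halfspaces in a fixed dimension?

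**Known domains.** Can the bound of Theorem 1.5 be made polynomial in $\log n$ and $\log|\mathcal C|$?

**Simpler targets.** Does the linear bound hold for a class of VC dimension two, or for a class of finite Littlestone dimension?

### 1.6 Paper Organization

Section 2 gives the definitions. Appendix A constructs $\mathcal C_\star$ and proves its Ramsey property. Appendix B proves Theorem 1.1 and the two corollaries. Appendix C proves Theorems 1.2 and 1.5.

## 2 PRELIMINARIES

We write $[n]=\{1,\dots,n\}$ and identify a function $X\to\{0,1\}$ with the set on which it equals $1$.

### 2.1 Classes, Samples, and Connectivity

A *class* on $X$ is a nonempty set of such functions. Its VC dimension is the largest size of a set on which it realizes every labeling. The *pseudo-dimension* of $F$ is the VC dimension of the functions $(x,\xi)\mapsto\mathbf 1[F(\theta,x)>\xi]$. A *sample* is a finite sequence of labeled points, and errors are counted with repetitions.

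**Definition 2.1** (Connecting a sample)**.** A class $\mathcal H$ *connects* $S$ *with budget $b$ and step $r$* if the following holds for every finite $U\subseteq X$ containing the points of $S$ and all $f,g\in\mathcal H$ consistent with $S$. There is a sequence $f=h_0,\dots,h_\ell=g$ in $\mathcal H$ such that consecutive members differ on at most $r$ points of $U$, and every member makes at most $b$ errors on $S$.

For $b=0$ and $r=1$, this says that the version space is connected in the one-inclusion graph on $U$ (Haussler et al., 1994).

### 2.2 Marked Trees

A *tree of depth $m$* has levels $V_0,\dots,V_m$, where $V_0$ contains only the root. Each node outside $V_m$ has a nonempty, linearly ordered set of children. Each level is ordered lexicographically, and the nodes of $V_m$ are the *leaves*. We write $u|_j$ for the ancestor of $u$ on level $j$, and apply this notation entrywise to tuples. A node counts as lying below itself.

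**Definition 2.2** (Marked tree)**.** A *marked tree* has, for each $j\in[m]$, a family of subsets of $V_j$, called *edges on level $j$*. Such an edge $e$ defines the concept
$$g_e=\{x\in V_m: x|_j\in e\}.$$
It *links* two nodes $u,u'$ on a level at least $j$ if $u|_j$ and $u'|_j$ are distinct members of $e$. The tree is *sparse* if any two leaves are linked by at most one edge.

The *pattern* of a $K$-tuple $u$ of nodes on one level is the vector $\rho(u)\in[K]^K$ whose $k$th entry is the rank of $u_k$ among the distinct entries of $u$.

## REFERENCES

Noga Alon, Shay Moran, and Amir Yehudayoff. Sign rank versus Vapnik–Chervonenkis dimension. *Sbornik: Mathematics*, 208(12), 2017.

Noga Alon, Roi Livni, Maryanthe Malliaris, and Shay Moran. Private PAC learning implies finite Littlestone dimension. In *STOC*, 2019.

Anonymous. Reconfiguration of hypotheses: A connectivity perspective on learning. Submitted to *ICLR*, 2027.

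Zachary Chase, Bogdan Chornomaz, Steve Hanneke, Shay Moran, and Amir Yehudayoff. Dual VC dimension obstructs sample compression by embeddings. In *COLT*, 2024.

Victor Chepoi, Kolja Knauer, and Manon Philibert. Two-dimensional partial cubes. *Electronic Journal of Combinatorics*, 27(3), 2020.

Victor Chepoi, Kolja Knauer, and Manon Philibert. Ample completions of oriented matroids and complexes of uniform oriented matroids. *SIAM Journal on Discrete Mathematics*, 36(1), 2022.

Felix Draxler, Kambis Veschgini, Manfred Salmhofer, and Fred A. Hamprecht. Essentially no barriers in neural network energy landscape. In *ICML*, 2018.

Aryeh Dvoretzky and Theodore Motzkin. A problem of arrangements. *Duke Mathematical Journal*, 14, 1947.

Paul Erdős and András Hajnal. On chromatic number of graphs and set-systems. *Acta Mathematica Academiae Scientiarum Hungaricae*, 17, 1966.

Sally Floyd and Manfred K. Warmuth. Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning*, 21, 1995.

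Timur Garipov, Pavel Izmailov, Dmitrii Podoprikhin, Dmitry P. Vetrov, and Andrew Gordon Wilson. Loss surfaces, mode connectivity, and fast ensembling of DNNs. In *NeurIPS*, 2018.

David Haussler, Nick Littlestone, and Manfred K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115(2), 1994.

Rohith Kuditipudi, Xiang Wang, Holden Lee, Yi Zhang, Zhiyuan Li, Wei Hu, Rong Ge, and Sanjeev Arora. Explaining landscape connectivity of low-cost solutions for multilayer nets. In *NeurIPS*, 2019.

Jim Lawrence. Lopsided sets and orthant-intersection by convex sets. *Pacific Journal of Mathematics*, 104(1), 1983.

Jaroslav Nešetřil and Vojtěch Rödl. Strong Ramsey theorems for Steiner systems. *Transactions of the American Mathematical Society*, 303, 1987.

Quynh Nguyen. On connected sublevel sets in deep learning. In *ICML*, 2019.

Quynh Nguyen. A note on connectivity of sublevel sets in deep learning, 2021. arXiv:2101.08576.

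Gilles Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

J. Hyam Rubinstein and Benjamin I. P. Rubinstein. Unlabelled sample compression schemes for intersection-closed classes and extremal classes. In *NeurIPS*, 2022.

J. Hyam Rubinstein, Benjamin I. P. Rubinstein, and Peter L. Bartlett. Bounding embeddings of VC classes into maximum classes. In *Measures of Complexity*. Springer, 2015.

Pierre Simon. *A Guide to NIP Theories*. Cambridge University Press, 2015.

Luca Venturi, Afonso S. Bandeira, and Joan Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *Journal of Machine Learning Research*, 20(133), 2019.

## A THE CLASS AND ITS RAMSEY PROPERTY

### A.1 The Class

Take one copy of each finite sparse marked tree, up to isomorphism. Let $X_\star$ be the disjoint union of their sets of leaves. Let $\mathcal C_\star$ consist of all finite intersections of the sets $g_e\subseteq X_\star$, where the empty intersection is $X_\star$.

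**Lemma A.1.** $\operatorname{VC}(\mathcal C_\star)\le3$.

*Proof.* Suppose $x_1,\dots,x_4$ are shattered. For each $i$, some intersection omits $x_i$ and contains the other three points. Hence so does one of its factors $g_{e_i}$. The four edges are distinct. Any two of the points lie in a common $g_{e_i}$, so all the points and edges belong to one tree.

Assume that $e_1$ has the smallest level $j$. Since $g_{e_1}$ contains $x_2$ but not $x_1$, these two leaves have distinct ancestors on every level from $j$ on. Both lie in $g_{e_3}$ and in $g_{e_4}$. So $e_3$ and $e_4$ both link them, contrary to sparsity. □

### A.2 A Sparse Ramsey Lemma

Let $P_1,\dots,P_q$ be disjoint nonempty subsets of $[R]$, called *blocks*. Call $I\subseteq[R]$ *scattered* if it meets each block at most once.

**Lemma A.2.** *For all $K,c\ge1$ there are $n$ and lists $\mathcal E_i$ of injective maps $P_i\to[n]$, for $i\in[q]$, with the following properties. The images of any two entries, from the same list or from different lists, share at most one element. Moreover, for every $c$-coloring of the $K$-subsets of $[n]$ there is an increasing map $\varphi\colon[R]\to[n]$ such that:*

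1. *$\varphi|_{P_i}\in\mathcal E_i$ for every $i$;*
2. *all sets $\varphi(I)$, with $I$ scattered and $|I|=K$, have the same color;*
3. *if $I$ is a scattered pair, then $\varphi(I)$ is not contained in the image of any entry.*

*Proof.* By inserting extra positions, we may assume that $R\ge\max(K,2)$ and that no block contains two consecutive integers. Let $P_0$ be the set of positions outside the blocks. Asymptotic notation refers to $n\to\infty$.

By Ramsey's theorem there is $R_0$ such that every $R_0$-set contains a monochromatic $R$-set. Averaging over $R_0$-sets gives $\delta>0$ such that, for large $n$ and every coloring, at least $2\delta n^R$ increasing maps $[R]\to[n]$ have monochromatic images of one common color. Put
$$\delta_q=\delta,\qquad \eta_i=\tfrac12(\delta_i/2)^R,\qquad \delta_{i-1}=\eta_i\delta_i/2 .$$

*The lists.* For each $i$, draw $N=\lceil n^{3/2}\rceil$ independent uniform maps $P_i\to[n]$. Call a product $\prod_{p\in P_i}Y_p$ *large* if every $Y_p\subseteq[n]$ has size at least $\delta_in/2$. A uniform map lies in a given large product with probability at least $2\eta_i$. There are at most $2^{Rn}$ products for each $i$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every large product contains at least $\frac32\eta_iN$ of the maps.

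The expected number of noninjective maps is $O(N/n)$. The expected number of pairs of maps sharing two values is $O(N^2/n^2)=O(n)$. So in some outcome we can remove both defects by deleting $O(n)=o(N)$ maps. In the resulting lists, every large product contains at least an $\eta_i$ fraction of $\mathcal E_i$.

*The map.* Fix a coloring. Only $O(N)$ pairs of elements of $[n]$ lie in the image of an entry. From the $2\delta n^R$ monochromatic maps, discard the $O(Nn^{R-2})=o(n^R)$ maps whose image contains such a pair. The remaining set $D_q$ has density at least $\delta_q$ in $[n]^{[R]}$.

For $i=q,\dots,1$, suppose that $D_i\subseteq[n]^{P_0\cup\dots\cup P_i}$ has density at least $\delta_i$. Call $a\in[n]^{P_0\cup\dots\cup P_{i-1}}$ *rich* if at least a $\delta_i/2$ fraction of its extensions lie in $D_i$. Rich maps have density at least $\delta_i/2$. For rich $a$ and $p\in P_i$, let $Y_p(a)$ be the set of values taken at $p$ by the extensions of $a$ in $D_i$. The product $\prod_pY_p(a)$ is large. By averaging, one entry $e_i\in\mathcal E_i$ lies in this product for all $a$ in a set $D_{i-1}$ of density at least $\delta_{i-1}$.

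Finally, choose $e_0\in D_0$, and let $\varphi$ equal $e_i$ on $P_i$ for $0\le i\le q$. This gives property 1.

For every scattered $I$, some member of $D_q$ agrees with $\varphi$ on $I$. To see this, start from $e_0\in D_0$. Given $a\in D_{i-1}$, let $p$ be the element of $I\cap P_i$, or any element of $P_i$ if there is none. Since $e_i(p)\in Y_p(a)$, we can extend $a$ to a member of $D_i$ with value $e_i(p)$ at $p$.

Properties 2 and 3 follow. Consecutive positions form scattered pairs, so $\varphi$ is also increasing. □

### A.3 Homogeneous Copies

We next define a countable marked tree $M$ of depth $m$, on which the lower bound will be proved. The children of each node are ordered like $\mathbb Q$, and the edges are defined level by level.

Call a finite nonempty set $L$ of nodes on level $j-1$ *admissible* if no two of its members are linked. For each admissible $L$ and each $i\in\mathbb N$ we create an edge $e(L,i)$ on level $j$. To do so, partition the children of each node $v$ into countably many dense sets. Assign one set to each edge $e(L,i)$ with $v\in L$, and keep one more set, whose members are called *free*. Each edge is the union of the sets assigned to it.

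Edges on the same level of $M$ are disjoint, so each leaf lies below at most $m$ edges.

**Definition A.3** (Homogeneous coloring)**.** Two $K$-tuples $x,y$ of leaves of $M$ are *$j$-similar* if $x|_j=y|_j$ and, for every level $i>j$:

- $\rho(x|_i)=\rho(y|_i)$;
- no edge on level $i$ links two entries of $x$ or two entries of $y$.

A coloring of $K$-tuples is *homogeneous* if, for every $j\in\{0,\dots,m\}$, it gives $j$-similar tuples the same color.

**Lemma A.4.** *For every $K$ and every finite nonempty set $B$ of leaves of $M$ there is a finite sparse marked tree $T$ with the following property. For every coloring $\chi$ of the $K$-tuples of leaves of $T$ by elements of $\{0,1\}^K$, there is an injection $\iota$ from $B$ to the leaves of $T$ such that:*

*(a) for every edge $e$ of $M$ with $g_e\cap B\ne\emptyset$, some edge $e'$ of $T$ satisfies $g_{e'}\circ\iota=g_e$ on $B$;*

*(b) the coloring $\chi\circ\iota$ of $B^K$ is homogeneous.*

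*Proof.* Let $B_j=\{x|_j:x\in B\}$. Define finite sets of colors by $\Gamma_m=\{0,1\}^K$, with $\Gamma_{j-1}$ the set of functions $[K]^K\to\Gamma_j$.

*Step 1: the tree.* Suppose that levels $V_0,\dots,V_{j-1}$ of $T$ and their edges have been built. Call $\kappa\colon B_{j-1}\to V_{j-1}$ *faithful* if it is strictly increasing and sends unlinked pairs to unlinked pairs.

The *positions* are the pairs $(\kappa,u)$ with $\kappa$ faithful and $u\in B_j$. Order them lexicographically, using any order on the faithful maps, and append $K$ padding positions. For each faithful $\kappa$ and each edge $e$ of $M$ on level $j$ that meets $B_j$, form the block $\{(\kappa,u):u\in e\cap B_j\}$. These blocks are disjoint.

Apply Lemma A.2 with $c=|\Gamma_{j-1}|^{|V_{j-1}|^K}$ to obtain $n_j$ and the lists. Put $V_j=V_{j-1}\times[n_j]$, where $(v,\alpha)$ is a child of $v$. Each entry $a$ in the list of the block given by $\kappa$ and $e$ defines the edge
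$$\big\{\big(\kappa(u|_{j-1}),\,a(\kappa,u)\big):u\in e\cap B_j\big\}.$$

Distinct edges on level $j$ share at most one node, because the entries are injective and their images share at most one element. The parents of the nodes of an edge are pairwise unlinked, because they are images under $\kappa$ of members of an admissible set. So two leaves linked on level $j$ are linked by no other edge on that level or on an earlier one. Hence $T$ is sparse.

*Step 2: the colorings.* Put $\chi_m=\chi$. Given $\chi_j\colon V_j^K\to\Gamma_j$, color each set $\{\alpha_1<\dots<\alpha_K\}\subseteq[n_j]$ by the function $V_{j-1}^K\to\Gamma_{j-1}$ defined by
$$v\ \mapsto\ \Big(\rho\mapsto\chi_j\big((v_1,\alpha_{\rho_1}),\dots,(v_K,\alpha_{\rho_K})\big)\Big).$$
Let $\varphi_j$ be the map supplied by Lemma A.2. Let $\chi_{j-1}\colon V_{j-1}^K\to\Gamma_{j-1}$ be the common color in property 2.

*Step 3: the embedding.* Let $\iota_0$ send root to root. Given a faithful map $\iota_{j-1}$, define
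$$\iota_j(u)=\big(\iota_{j-1}(u|_{j-1}),\ \varphi_j(\iota_{j-1},u)\big),\qquad u\in B_j .$$
This map is strictly increasing. If $u,u'$ are unlinked, their positions form a scattered pair, so by property 3 their images are not linked on level $j$. The images are not linked on an earlier level because $\iota_{j-1}$ is faithful. Thus $\iota_j$ is faithful.

Put $\iota=\iota_m$. By property 1, $\iota_j(e\cap B_j)$ is an edge of $T$ for every edge $e$ on level $j$ that meets $B_j$. This gives (a).

For (b), let $u\in B_j^K$ have no two entries linked by an edge on level $j$. Its positions $(\iota_{j-1},u_k)$ form a scattered set. Complete this set to size $K$ with padding positions. Since the padding comes last, $\varphi_j(\iota_{j-1},u_k)$ is the element of rank $\rho(u)_k$ in the image of the completed set. Therefore
$$\chi_j(\iota_ju)=\chi_{j-1}\big(\iota_{j-1}(u|_{j-1})\big)\big(\rho(u)\big).$$

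Now let $x\in B^K$ have no two entries linked on a level greater than $j$. Applying this identity on levels $m,\dots,j+1$ expresses $\chi(\iota x)$ in terms of $x|_j$ and the patterns $\rho(x|_i)$ for $i>j$. These data are the same for $j$-similar tuples. □

## B THE LOWER BOUND

We prove a finite form of Theorem 1.1.

**Theorem B.1.** *For all $K,r\ge1$ there is a finite sparse marked tree with the following property. Let $\mathcal H$ be a class on its leaves that contains the constant $1$ and every $g_e$. Suppose that $\mathcal H$ connects, with budget $0$ and step $r$, every sample of size at most $8K$ labeled by some $g_e$. Then $\operatorname{VC}(\mathcal H)\ge K$.*

Fix $K$ and $r$, and suppose that the theorem fails. Then every finite sparse marked tree carries a class that satisfies the hypotheses and has VC dimension less than $K$. Let $M$ be the tree of Appendix A.3, with depth $m=2K-1$.

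### B.1 Passing to a Homogeneous Class

Let $B^1\subset B^2\subset\cdots$ be finite sets that exhaust the leaves of $M$. For each $s$, take the tree given by Lemma A.4 for $B^s$, and take a class $\mathcal H^s$ on it as above. Color each $K$-tuple of its leaves by a labeling that $\mathcal H^s$ does not realize. Pull the class and the coloring back to $B^s$ along the injection of Lemma A.4.

On each finite set $U$ of leaves of $M$, the restricted class and the restricted coloring can take only finitely many values. By a diagonal argument, pass to a subsequence along which both are eventually constant for every $U$. Write $\mathcal H_U$ for the eventual class on $U$, and $\chi$ for the limiting coloring.

Let $\overline{\mathcal H}$ consist of the functions on the leaves of $M$ whose restriction to each finite $U$ lies in $\mathcal H_U$. For $U\subseteq U'$, the restriction of $\mathcal H_{U'}$ to $U$ is exactly $\mathcal H_U$. So every member of $\mathcal H_U$ extends to a member of $\overline{\mathcal H}$. We obtain three properties.

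- **(H1)** $\overline{\mathcal H}$ contains the constant $1$ and every concept $g_e$ of $M$.
- **(H2)** $\overline{\mathcal H}$ connects, with budget $0$ and step $r$, every sample of size at most $8K$ labeled by some $g_e$.
- **(H3)** $\chi$ is homogeneous, and no member of $\overline{\mathcal H}$ gives a $K$-tuple $x$ the labels $\chi(x)$.

We show that these properties are contradictory.

### B.2 Solid Nodes

Call pairs of leaves $(p_1,z_1),\dots,(p_K,z_K)$ *separated* if the following holds whenever $k\ne l$ and $x\in\{p_l,z_l\}$. On every level $i$, the nodes $p_k|_i$ and $z_k|_i$ stand in the same relation ($<$, $=$ or $>$) to $x|_i$.

**Lemma B.2.** *Let $K$ separated pairs satisfy $p_k|_j=z_k|_j$ for all $k$. Suppose that no edge on a level greater than $j$ links leaves from different pairs. Then no $h\in\overline{\mathcal H}$ has $h(p_k)=1$ and $h(z_k)=0$ for all $k$.*

*Proof.* For $y\in\{0,1\}^K$, form the tuple $x^y$ whose $k$th entry is $p_k$ if $y_k=1$ and $z_k$ otherwise. By separation, changing one entry of $y$ preserves the pattern on every level. So the tuples $x^y$ are all $j$-similar, and they have a common color $y^*$. Such an $h$ would label $x^{y^*}$ by $y^*$, contrary to (H3). □

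For each node $u$ on level $j$, fix a *representative* leaf $\hat u$ below it whose ancestors on all levels greater than $j$ are free.

**Definition B.3** (Solid node)**.** A node $u$ on level $j$ is *solid* for $h$ if finitely many concepts $g_e$, with $e$ on levels greater than $j$, cover all zeros of $h$ below $u$.

In particular, a leaf $u$ is solid exactly when $h(u)=1$. The next lemma turns information about finitely many leaves into information about a whole subtree.

**Lemma B.4.** *Let $h\in\overline{\mathcal H}$, and let $u_1,\dots,u_K$ be distinct nodes on one level with $h(\hat u_k)=1$ for all $k$. Then some $u_k$ is solid for $h$.*

*Proof.* Let $j$ be the level, and suppose that no $u_k$ is solid. Choose zeros $z_k$ of $h$ below $u_k$, one after another. At each choice, avoid the finitely many $g_e$, with $e$ on a level greater than $j$, that contain an earlier zero. This is possible because $u_k$ is not solid.

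The representatives lie below no edge on these levels. The pairs $(\hat u_k,z_k)$ are separated because they lie below distinct nodes. This contradicts Lemma B.2. □

### B.3 Forcing a Split

Let $L$ be a set of nodes on level $j-1$. A *split* of $L$ consists of a node $v^*\in L$, a child $u$ of $v^*$, and a set $L'$ such that:

- $L'$ consists of two children of $v^*$, one strictly on each side of $u$, and one child of every other node of $L$;
- at most one node of $L'\cup\{u\}$ is not free.

**Lemma B.5.** *Let $j\in[m]$. Let $L$ be an admissible set of $j$ nodes on level $j-1$, all solid for $h\in\overline{\mathcal H}$. Let $Z$ be a set of at most $j-1$ zeros of $h$ whose ancestors on level $j$ are free. Then there are a split $(v^*,u,L')$ of $L$ and a hypothesis $h'\in\overline{\mathcal H}$ such that every node of $L'$ is solid for $h'$, and $h'$ vanishes on $Z\cup\{\hat u\}$.*

*Proof.* Finitely many edges on levels at least $j$ cover the zeros of $h$ below $L$. Choose an edge $e=e(L,i)$ that is not among them.

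*Step 1: the test points.* By density, for each $v\in L$ we can choose children of $v$ in the order
$$w_1^-<A_1^-<w_2^-<A_2^-<\dots<w_K^-<A_K^-<A_K^+<w_K^+<\dots<A_1^+<w_1^+ .$$
Here each $w_s^\pm=w_s^\pm(v)$ is a node of $e$, and each $A_s^\pm=A_s^\pm(v)$ is a set of $K+r$ free nodes. We call $s$ the *index* of these nodes.

Let $U$ consist of $Z$ and the representatives of all chosen nodes. By the choice of $e$, the hypothesis $h$ equals $1$ at all these representatives. The concept $g_e$ equals $1$ at the representatives of the nodes $w_s^\pm(v)$, and equals $0$ on the rest of $U$.

*Step 2: the rounds.* Put $f_0=h$. At the start of round $s\in[K]$ we have $f_{s-1}\in\overline{\mathcal H}$ and *records* $(w_l,a_l)$ for $l<s$. Each record has $w_l=w_l^\sigma(v)$ and $a_l\in A_l^\sigma(v)$, for some $v$ and some sign $\sigma$ depending on $l$. We maintain the following invariant.

- $f_{s-1}$ vanishes on $Z$.
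- $f_{s-1}(\hat w_l)=1$ and $f_{s-1}(\hat a_l)=0$ for all $l<s$.
- $f_{s-1}$ equals $1$ at the representatives of all nodes of index at least $s$.

Let the sample $S_s$ consist of $Z$, the representatives of the recorded nodes, and the representatives of $w_s^\pm(v)$ for all $v\in L$. Label it by $g_e$. Then $f_{s-1}$ is consistent with $S_s$, and
$$|S_s|\le (j-1)+2(K-1)+2j\le 8K .$$
By (H2), a sequence of hypotheses consistent with $S_s$ leads from $f_{s-1}$ to $g_e$ and changes at most $r$ labels of $U$ at a time.

Let $Q_s$ consist of the representatives of the nodes in the sets $A_s^\pm(v)$ and of all nodes of index greater than $s$. The first hypothesis of the sequence has no zero in $Q_s$, and the last has some. Let $f_s$ be the first one with a zero in $Q_s$. It has at most $r$ zeros there. So Lemma B.4 gives
$$\text{every set }A_s^\pm(v)\text{ contains a node that is solid for }f_s. \tag{1}$$

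There are two cases.

*Case 1: $f_s(\hat u)=0$ for some node $u$ of index greater than $s$.* Let $v^*$ be the parent of $u$. Using (1), take a solid node in $A_s^-(v^*)$, and a solid node in $A_s^+(v)$ for every $v\in L$. These nodes are free, and $u$ lies between the two chosen children of $v^*$. The lemma holds with $h'=f_s$.

*Case 2: there is no such node.* Then $f_s(\hat a_s)=0$ for some $a_s\in A_s^\sigma(v)$. Put $w_s=w_s^\sigma(v)$ and record $(w_s,a_s)$. Since $f_s$ is consistent with $S_s$, the invariant holds with $s+1$ in place of $s$.

*Step 3: after $K$ records.* Suppose that Case 2 occurs in every round. Then $f_K(\hat w_l)=1$ for the $K$ distinct nodes $w_1,\dots,w_K$. By Lemma B.4, one of them, say $w_l=w_l^\sigma(v^*)$, is solid for $f_K$.

Put $u=a_l$ and $h'=f_K$. Let $L'$ consist of $w_l$ and, for every $v\in L$, a solid node in $A_K^{-\sigma}(v)$, which exists by (1). The node $u$ lies between the two chosen children of $v^*$, and $w_l$ is the only chosen node that is not free. The invariant gives $h'=0$ on $Z\cup\{\hat u\}$. □

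### B.4 Completing the Proof

*Proof of Theorem B.1.* Start with the constant hypothesis $1$ and with $L_0$ containing only the root. For $j=1,\dots,m$, apply Lemma B.5 to $L_{j-1}$, the current hypothesis, and $Z=\{z_1,\dots,z_{j-1}\}$. Call the resulting split $(v_j,u_j,L_j)$, and put $z_j=\hat u_j$.

On level $i$, the ancestors of all nodes and zeros constructed so far lie in $L_i\cup\{u_i\}$ or are free. At most one of them is not free, so no edge links two of them. In particular, each $L_j$ is admissible, and the lemma applies at every stage.

At the end we have $h\in\overline{\mathcal H}$ that equals $1$ on the $2K$ leaves of $L_m$ and vanishes at $z_1,\dots,z_m$. No two of these leaves are linked.

For $p\in L_m$, let $i(p)$ be the largest $i$ with $p|_{i-1}=v_i$. It exists because $v_1$ is the root. If $i=i(p)$, then no node below $p|_i$ is ever split. So $p$ is the only member of $L_m\cup\{z_1,\dots,z_m\}$ below $p|_i$. Since $v_i$ has just two children in $L_i$, each value of $i(p)$ occurs at most twice. Choose $K$ leaves $p\in L_m$ with distinct values $i(p)$, and pair each with $z_{i(p)}$.

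These pairs are separated. Consider a pair $(p,z_i)$ and a leaf $x$ from another pair. Up to level $i-1$, the leaves $p$ and $z_i$ have the same ancestors. If $x$ is not below $v_i$, then it compares in the same way with both on all later levels.

Suppose instead that $x$ is below $v_i$. Then $x$ is not an earlier zero, because $z_l$ lies below $u_l\notin L_l$. So $x|_i\in L_i$, and $x|_i\ne p|_i$. Thus $x|_i$ is the other child of $v_i$ in $L_i$, which lies on the far side of $u_i$ from $p|_i$. Again $x$ compares in the same way with both.

This contradicts Lemma B.2 with $j=0$. □

*Proof of Theorem 1.1.* The bound on $\operatorname{VC}(\mathcal C_\star)$ is Lemma A.1. Let $K=\lfloor t/(8(b+1))\rfloor$, and assume $K\ge1$. Restrict $\mathcal H$ to the leaves of the tree from Theorem B.1.

Given a sample of size at most $8K$ labeled by some $g_e$, repeat each example $b+1$ times. The new sample has size at most $t$, and a hypothesis with at most $b$ errors on it has none. So the restricted class satisfies the hypotheses of Theorem B.1. □

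**Remark B.6.** The set $U$ in Lemma B.5 has $O(K^2(K+r))$ points. The lower bound therefore needs connectivity only on polynomially many test points.

### B.5 Consequences

*Proof of Corollary 1.3.* Let $K=\lfloor t/8\rfloor\ge1$, and let $X$ be the set of leaves of the tree from Theorem B.1 with $r=1$. For all $\xi\in\mathbb R^X$ close enough to $0$, the constant $1$ and each $g_e$ are still strict sign patterns of $x\mapsto F(\theta,x)-\xi_x$.

A Lipschitz curve in the plane has measure zero. So we can choose such a $\xi$ with two further properties. At a rational $\theta$, no equality $F(\theta,x)=\xi_x$ holds. At any point of a segment with rational endpoints, at most one holds.

Let $\mathcal H$ consist of the functions $x\mapsto\mathbf 1[F(\theta,x)>\xi_x]$ with $\theta$ rational. By continuity it contains $1$ and every $g_e$. Its VC dimension is at most the pseudo-dimension of $F$.

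The parameters strictly consistent with a sample of size at most $t$ form a connected open set. Any two rational points of this set are joined inside it by a polygon with rational vertices. Near each point of the polygon, at most one label varies. By compactness, a fine rational subdivision of the polygon changes at most one label at a time. Theorem B.1 now gives $\operatorname{VC}(\mathcal H)\ge K$. □

*Proof of Corollary 1.4.* Restrict $\mathcal C_\star$ to the leaves of the tree from Theorem B.1 with $r=1$. A shortest path in the hypercube preserves every label on which its endpoints agree. So a partial cube connects every sample with budget $0$ and step $1$, and Theorem B.1 applies. □

## C CONNECTED EXTENSIONS

### C.1 The Matching Upper Bound

*Proof of Theorem 1.2.* Fix a linear order on the domain. Put $s=\lfloor 2t/(b+1)\rfloor+1$ and $q=3s$. Let $\mathcal H$ consist of the functions obtained by dividing the domain into $q$ intervals, possibly empty, and following one concept of $\mathcal C$ on each.

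*Capacity.* Divide any $q(d+1)$ points into $q$ consecutive groups of size $d+1$. Label each group in a way that $\mathcal C$ does not realize. A member of $\mathcal H$ has at most $q-1$ breakpoints, so it follows a single concept on some group. It therefore misses this labeling, and $\operatorname{VC}(\mathcal H)<q(d+1)$.

*Making room.* Let $f,g\in\mathcal H$ be consistent with a sample of size at most $t$, and work on a finite set $U$ containing its points. Group the intervals of $f$ into $s$ consecutive triples. One triple contains at most $t/s$ examples. Extend its first concept across the triple, one point of $U$ at a time.

This stays in $\mathcal H$ and makes at most $t/s$ errors. It ends at a hypothesis $f'$ with at most $q-3$ breakpoints. Obtain $g'$ from $g$ in the same way.

*Crossing over.* Arrange $U$ on a cycle, and regard breakpoints as gaps between consecutive points. By symmetry, assume that $g'$ has no more breakpoints than $f'$. Give each gap the value
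$$\mathbf 1[\text{breakpoint of }g']-\mathbf 1[\text{breakpoint of }f'].$$
The total is at most zero. Starting just after a maximal partial sum therefore makes all partial sums around the cycle nonpositive.

From that starting point, overwrite $f'$ by $g'$ one point at a time. An intermediate hypothesis has the breakpoints of $g'$ inside the overwritten arc, those of $f'$ outside it, and at most two more at the ends of the arc. Their number is at most $(q-3)+2=q-1$, so the hypothesis lies in $\mathcal H$.

Each of its errors is an error of $f'$ or of $g'$. So it makes at most $2t/s<b+1$ errors. □

### C.2 Known Domains

*Proof of Theorem 1.5.* Let $P\subseteq[0,1]^n$ be the convex hull of $\mathcal C$. Draw independent thresholds $\tau_x$ uniformly from $(0,1)$. Let $\mathcal H$ consist of the functions $x\mapsto\mathbf 1[\mu(x)>\tau_x]$, where $\mu$ ranges over the rational points of $P$. Then $\mathcal H\supseteq\mathcal C$.

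*Shortest paths.* Almost surely, the thresholds are irrational, and no segment between rational points crosses two thresholds at the same time. Each coordinate is monotone along a segment. So the labelings met along it form a shortest path, and $\mathcal H$ is a partial cube.

*Capacity.* Suppose that $\mathcal H$ shatters $Y$. The projection of $P$ to $\mathbb R^Y$ then meets every open orthant around $\tau|_Y$, so no hyperplane separates it from $\tau|_Y$. Hence some $\mu\in P$ agrees with $\tau$ on $Y$.

Let $\delta=(\log_2 n\,\log_2|\mathcal C|/n)^{1/3}$. We may assume $\delta\le1$, since otherwise the claimed bound is trivial. Put $k=\lceil\ln(4n)/(2\delta^2)\rceil$. Sample $k$ concepts independently from a distribution on $\mathcal C$ with mean $\mu$. By Hoeffding's inequality, with positive probability their average $\nu$ satisfies $\|\nu-\mu\|_\infty\le\delta$. For this $\nu$,
$$|Y|\le N(\nu):=|\{x:|\nu(x)-\tau_x|\le\delta\}| .$$

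There are at most $|\mathcal C|^k$ possible averages $\nu$, and this set does not depend on $\tau$. For each fixed $\nu$,
$$\mathbb E_\tau\,2^{N(\nu)}\le(1+2\delta)^n\le2^{3\delta n}.$$
By Markov's inequality and a union bound, with probability at least $\frac12$ every average satisfies
$$N(\nu)\le 3\delta n+k\log_2|\mathcal C|+1=O(\delta n).$$
For such thresholds, $\operatorname{VC}(\mathcal H)=O\big((n^2\log n\,\log|\mathcal C|)^{1/3}\big)$. □
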